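# Knowing How Many Actions There Are: A Sharp Threshold for MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with unawareness (MDPU), a decision maker (DM) must explore to discover actions, and may not know whether a state has any actions left to be discovered. We ask whether she learns faster if she is told. We answer this for MDPUs whose states form a tree. Suppose that the $t$th attempt to find an action succeeds with probability $\alpha/t$. There is a critical value $\alpha^*\approx 0.227$, the root of an explicit equation, at which the answer changes. If $\alpha>\alpha^*$, then knowing the number of actions at each state reduces the worst-case amount of exploration by a factor polynomial in the number of states. If $\alpha\le\alpha^*$, then it saves at most a constant factor. In this range we give an algorithm that is optimal up to a constant, and explores less than URMAX by a factor proportional to the number of states.

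## 1 INTRODUCTION

Halpern, Rong, and Saxena [6] (HRS from now on) introduced *MDPs with unawareness* (MDPUs) to model a decision maker (DM) who must find out what she can do. By playing a special *explore* action, she may become aware of a new action. When exploration fails, there are two possible explanations: either there is nothing to find, or she has been unlucky.

Think of a mathematician working toward a theorem. Each lemma that she proves suggests others, so her partial results form a growing tree. The theorem could lie beyond any of them, although most are dead ends. Now suppose that an adviser tells her, for each lemma, how many ways there are to proceed from it. She must still find these ways herself, but she never again spends time on an exhausted lemma. How much is the advice worth?

HRS show that such information does not affect whether near-optimal play can be learned. That depends only on the probability $D(1,t)$ of finding a single remaining action at the $t$th attempt. Their bounds do not say whether it affects the speed of learning. It is natural to expect that it does, particularly when discovery is hard, since it then takes a long time to become confident that a state is exhausted.

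We show that, for trees and in the worst case, the advice becomes almost worthless once discovery is hard enough. Suppose that there are $n$ states and that $D(1,t)=\alpha/t$. For $\alpha<1$, a DM who has the advice must explore $\Theta(n^{1/\alpha})$ times. The URMAX algorithm of HRS, which does not have it, explores on the order of $n^{1+1/\alpha}$ times. We prove that there is a constant $\alpha^*\approx0.227$ such that

- if $\alpha\le\alpha^*$, then $\Theta(n^{1/\alpha})$ is achievable with no advice at all;
- if $\alpha>\alpha^*$, then every algorithm without the advice loses a factor $n^{\Omega(1)}$.

The advice can be dispensed with because the shape of what the DM has found tells her where she is likely to have been unlucky. A long line of inquiry offers many opportunities for bad luck, so its end deserves more attention than the end of a short one. Our algorithm, USHARE, divides its effort between two branches in proportion to a fixed power, about $1.63$, of their current sizes. The rule depends on neither $n$ nor $D$.

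MDPUs have been applied to robotics [9], and unawareness has been studied in factored MDPs [7]. The value of prior knowledge has been studied for treasure hunting in trees [1], where edges do not have to be discovered by repeated trials. Closer to our problem is work on noisy queries [3, 4, 5], which asks when it is necessary to repeat every query often enough for a union bound. Gu, Li, and Xu [5] show that it is necessary for graph connectivity by deleting an edge from a uniformly random tree; Theorem 4.3 adapts their idea. Dividing effort by a product of branching probabilities is the basis of Levin tree search [8], where the probabilities are supplied by a given policy. Lemma 5.2 is in the spirit of the lemmas of Marcinkiewicz and Carleson on sums over disjoint intervals (see [11]). To our knowledge, neither the question asked here nor the threshold has appeared before.

Section 2 recalls the facts about MDPUs that we need, and Section 3 defines tree MDPUs and states the main theorem. Lower bounds are proved in Section 4. Section 5 describes USHARE and proves the upper bounds. Section 6 discusses what remains open.

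## 2 PRELIMINARIES

**MDPUs:** An MDPU [6] is an MDP with states $S$ and actions $A$, together with an explore action $a_0$ that leaves the state unchanged. The set of actions available at $s$ is $g_A(s)$, but the DM can play only those that she is aware of. If $j\ge1$ actions remain undiscovered at $s$, and $a_0$ has failed there $t-1$ times since the last discovery at $s$ (or since the start), then the next play of $a_0$ at $s$ reveals an action with probability $D(j,t)$. As in HRS, $D(j,t)$ is nondecreasing in $j$. We assume throughout that $D(1,t)<1$ for all $t$, and that $\sum_tD(1,t)=\infty$, which is the condition that HRS show is needed for learning.

For real $x\ge0$, let
$$F(x)=\prod_{1\le t\le x}(1-D(1,t)).$$
We say that $D$ has *index* $\alpha>0$ if $D(1,t)=\alpha/t$ for all sufficiently large $t$. In that case $F(x)=\Theta((1+x)^{-\alpha})$. Implicit constants may depend on $D$.

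**Searches:** The $k$th *search* at $s$, denoted $(s,k)$, consists of the plays of $a_0$ at $s$ after the $(k-1)$st discovery there, up to and including the $k$th. A search is *fruitful* if there is an action left to find. Its *length* is then the number of plays that it needs. We may think of the lengths as drawn in advance. They are independent, and each length $X$ satisfies $\Pr(X>x)\le F(x)$, with equality if exactly one action is left.

**URMAX:** This variant of RMAX [2] gives up on exploring a state only after $K_0$ attempts. With $n$ states and failure probability $\delta$, $K_0$ is the least $M$ such that $\sum_{t\le M}D(1,t)\ge\ln(4n/\delta)$. For index $\alpha$, we have $K_0=\Theta((n/\delta)^{1/\alpha})$, so completing the exploration of $n$ states takes $\Omega(n(n/\delta)^{1/\alpha})$ plays.

**Binary trees:** Our binary trees are finite and ordered, and each node has zero or two children. We write $|U|$ for the number of nodes of $U$. If $e_1,\dots,e_{L+1}$ is the path from the root to a leaf $v$, then the *side trees* of $v$ are the subtrees rooted at the siblings of $e_2,\dots,e_{L+1}$.

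## 3 TREE MDPUS

We consider problems in which every discovery leads somewhere new, as happens when a state records the steps taken to reach it.

**Definition 3.1:** In a *tree MDPU*, the states are the nodes of a finite rooted tree (with arbitrary degrees), and the DM is initially aware only of the root $s_0$. The actions at a state $s$, other than $a_0$, are

- *stay*, which leaves the DM at $s$ and has reward $R(s)\in[0,1]$;
- *reset*, which takes her to $s_0$;
- for each child $s'$ of $s$, a distinct *hidden* action that takes her to $s'$.

She is always aware of *stay* and *reset*, but must discover the hidden actions. The order in which those at a state are discovered is fixed in advance as part of the MDPU. All rewards other than those for *stay* are 0.

The optimal long-run average reward is $\max_sR(s)$, so the DM can play optimally exactly when she has found a way to a best state. She learns $R(s)$ by playing *stay* at $s$.

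An algorithm with *budget* $B$ plays $a_0$ at most $B$ times, and then returns a policy that does not use $a_0$. It may be randomized. It *succeeds* if the policy is optimal. Our lower bounds use only the rewards 0 and 1, so they also hold for $\epsilon$-optimal play, for every $\epsilon<1$.

**Definition 3.2:** For $n\ge2$ and $0<\delta\le1/2$, let $C(n,\delta)$ be the least budget with which some algorithm, given $n$, $\delta$, and $D$, succeeds with probability at least $1-\delta$ on every tree MDPU with $n$ states. A DM is *informed* if she is also told $|g_A(s)|$ on reaching $s$. Let $C^+(n,\delta)$ be the corresponding budget for an informed DM.

Clearly $C^+\le C$. Note that even the uninformed DM knows $|S|=n$ and $|A|=n+1$. What she does not know is how the actions are distributed among the states.

To define the threshold, let
$$I(\alpha)=\int_0^1\frac{\bigl(1+z^{2/(1+\alpha)}\bigr)^{1+\alpha}-1}{z^2}\,dz .$$
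The integrand is strictly increasing in $\alpha$, and $I$ is finite and continuous on $[0,1)$. We have $I(0)=1$, while Bernoulli's inequality gives $I(1/4)\ge\frac54\int_0^1z^{-2/5}dz=\frac{25}{12}$. Thus there is a unique $\alpha^*$ such that
$$I(\alpha^*)=2,$$
and $0<\alpha^*<1/4$. Integrating the binomial series term by term gives $\alpha^*\approx0.227$; the proofs do not use this numerical value.

**Theorem 3.3:** *Suppose that $D$ has index $\alpha$.*

*(a) If $\alpha\le\alpha^*$, then $C(n,\delta)$ and $C^+(n,\delta)$ are both $\Theta((n/\delta)^{1/\alpha})$.*

*(b) If $\alpha>\alpha^*$, then there is a constant $c>0$ such that $C(n,\delta)/C^+(n,\delta)=\Omega(n^c)$ for each fixed $\delta$.*

## 4 LOWER BOUNDS

We start with a bound that applies even to an informed DM.

**Example 4.1:** Suppose that the states form a path, and only the last has a positive reward. An algorithm with budget $B$ fails if any of the $n-1$ fruitful searches has length greater than $B$. So $B=C^+(n,\delta)$ satisfies
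$$1-(1-F(B))^{n-1}\le\delta,\qquad\text{and hence}\qquad (n-1)F(B)\le-\ln(1-\delta)\le2\delta. \tag{1}$$
For index $\alpha$, it follows that $C^+(n,\delta)=\Omega((n/\delta)^{1/\alpha})$. ∎

A path gives the DM many chances to get stuck, but when she is stuck she knows where to look. To make things harder for the uninformed DM, we attach side trees whose leaves could be mistaken for the place where she is stuck. These use up states, so the path gets shorter. The next lemma measures the net effect.

Fix the index $\alpha$, and let $q=1/(1+\alpha)$. Given a probability distribution $\pi$ on binary trees and a leaf $v$ of a binary tree $U$, define
$$\mu(U,v)=\prod_{\text{side trees }V\text{ of }v}\frac{\pi(V)}2,\qquad f(U)=\Bigl(\sum_{\text{leaves }v}\mu(U,v)^q\Bigr)^{1/q}.$$
Let $u_k$ be the sum of $f(U)$ over all binary trees $U$ with $k$ leaves.

**Lemma 4.2:** *Let $n\ge3$, $m=\lfloor n/3\rfloor$, and $B=C(n,1/2)$. There is a constant $c>0$, depending only on $D$, such that for every $\pi$,*
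$$(m+4B)^\alpha\ge c\sum_{k\le m}u_k .$$

**Proof:** For a binary tree $U$ with at most $m$ leaves, construct a tree MDPU $M(U)$ as follows. There is a state $s_v$ for each node $v$, and a further state $s'_v$ if $v$ is internal. In that case, the only hidden action at $s_v$ leads to $s'_v$, and the two hidden actions at $s'_v$ lead to the states of the children of $v$, the left one being discovered first. States and actions are named by their addresses in the tree, so names reveal nothing about the rest of $U$. All rewards are 0. There are fewer than $n$ states.

For a leaf $v$, obtain $M(U,v)$ from $M(U)$ by setting $R(s_v)=1$ and attaching a path below $s_v$ that brings the number of states to $n$.

Fix an algorithm with budget $B$ that succeeds with probability at least $1/2$ on all tree MDPUs with $n$ states. Run it on $M(U)$, still telling it that there are $n$ states, and halting it if it tries to exceed its budget. For a leaf $v$, let $k(U,v)$ be the expected number of plays of $a_0$ at $s_v$. Then $\sum_vk(U,v)\le B$.

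The runs on $M(U)$ and $M(U,v)$ agree until the DM finds a way to $s_v$, which she must do to succeed on $M(U,v)$. So she finds a way to $s_v$ in $M(U)$ with probability at least $1/2$. By Markov's inequality, with probability at least $1/4$ she both does so and plays $a_0$ at most $4k(U,v)$ times there. Call this event $E(U,v)$.

Now let $T$ be a binary tree with at most $m$ leaves, and let $e_1,\dots,e_{L+1}$ be the path to a leaf $w$. Let $U_i$ be $T$ with the proper descendants of $e_i$ removed. For $i\le L$, couple the runs on $M(T,w)$ and $M(U_i)$ by using the same coin tosses and the same lengths for their common fruitful searches. In $M(T,w)$ there is also a fruitful search at $s_{e_i}$. Its length $X$ is independent of the run on $M(U_i)$, and $\Pr(X>x)=F(x)$.

If $E(U_i,e_i)$ occurs and $X>4k(U_i,e_i)$, then the two runs are identical. In $M(T,w)$, the DM then finds a way to $s_{e_i}$ but never finds the hidden action there. These outcomes are disjoint for different $i$, and each is a failure. Hence $\frac14\sum_{i\le L}F(4k(U_i,e_i))\le\frac12$, and so
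$$\sum_{i=1}^{L+1}F(4k(U_i,e_i))\le3. \tag{2}$$

We next choose $(T,w)$ at random. Start with a single marked node. Repeatedly give the marked leaf two children, move the mark to one of them chosen by a fair coin, and make the other the root of a tree drawn from $\pi$. A pair $(U,v)$ occurs in this process with probability $\mu(U,v)$. Let $(T,w)$ be the last pair with at most $m$ leaves. Taking expectations in (2) gives
$$\sum_U\sum_v\mu(U,v)F(4k(U,v))\le3, \tag{3}$$
where $U$ ranges over binary trees with at most $m$ leaves.

Fix $U$ and put $y_v=1+4k(U,v)$. Then $F(4k(U,v))\ge c'y_v^{-\alpha}$ for a constant $c'>0$, and $\sum_vy_v\le m+4B$. Since $1-q=\alpha q$, Hölder's inequality gives
$$\sum_v\mu(U,v)^q\le\Bigl(\sum_v\mu(U,v)y_v^{-\alpha}\Bigr)^q\Bigl(\sum_vy_v\Bigr)^{\alpha q}.$$
Thus the inner sum in (3) is at least $c'f(U)(m+4B)^{-\alpha}$, which proves the lemma. ∎

The simplest choice of $\pi$ makes all leaves equally plausible.

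**Theorem 4.3:** *If $D$ has index $\alpha$, then $C(n,1/2)=\Omega(n^{1+1/(2\alpha)})$.*

**Proof:** The number of binary trees with $k$ leaves is the Catalan number $\mathrm{Cat}_{k-1}=\Theta(4^kk^{-3/2})$, and $\sum_k\mathrm{Cat}_{k-1}4^{-k}=1/2$. So we can take $\pi(V)=2\cdot4^{-k}$ when $V$ has $k$ leaves. If $U$ has $k$ leaves, then $\mu(U,v)=4^{1-k}$ for every $v$, and $f(U)=4^{1-k}k^{1+\alpha}$. Thus $u_k=\Theta(k^{\alpha-1/2})$, and Lemma 4.2 gives $(m+4B)^\alpha=\Omega(m^{\alpha+1/2})$. ∎

This improves on Example 4.1 only if $\alpha>1/2$. To get down to $\alpha^*$, we make large side trees much rarer, so that the path has almost linear length.

**Theorem 4.4:** *If $D$ has index $\alpha>\alpha^*$, then $C(n,1/2)=\Omega(n^{(1+\gamma)/\alpha})$ for some $\gamma>0$.*

**Proof:** Let $\xi\in(0,1)$ be a small constant, to be chosen below. Put $\gamma=\xi^2$ and $p_k=k^{\xi-2}/\zeta$, where $\zeta=\sum_{k\ge1}k^{\xi-2}$.

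The one-node tree has $f=1$. If the root of $U$ has subtrees $U'$ and $U''$, then
$$f(U)=\tfrac12\bigl[(\pi(U'')f(U'))^q+(\pi(U')f(U''))^q\bigr]^{1/q}.$$
Thus $f(U)$ depends only on the values of $\pi$ on smaller trees. We can therefore define $\pi$ recursively by setting $\pi(U)=p_kf(U)/u_k$ when $U$ has $k$ leaves. This is a probability distribution, and every $u_k$ is positive. Summing the formula for $f(U)$ gives, for $k\ge2$,
$$u_k=\frac12\sum_{i+j=k}\bigl[(p_ju_i)^q+(p_iu_j)^q\bigr]^{1/q}\ \ge\sum_{j<k/2}\bigl[(p_ju_{k-j})^q+(p_{k-j}u_j)^q\bigr]^{1/q}. \tag{4}$$

We show by induction that $u_k\ge c_1k^\gamma$ for some $c_1>0$. Write $x_j=j/k$ and
$$H(x)=\Bigl(1+\bigl(\tfrac{x}{1-x}\bigr)^{2q}\Bigr)^{1/q}-1 .$$
For $j<k/2$, since $\gamma\le\xi$, we have
$$\frac{p_{k-j}\,j^\gamma}{p_j\,(k-j)^\gamma}=\Bigl(\frac{j}{k-j}\Bigr)^{2-\xi+\gamma}\ge\Bigl(\frac{x_j}{1-x_j}\Bigr)^2 .$$
Also, $(1-x)^\gamma\ge1-2\gamma x\ge1-\gamma$ for $0\le x\le1/2$. So if $u_j\ge c_1j^\gamma$ for all $j<k$, then (4) gives
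$$\frac{u_k}{c_1k^\gamma}\ge\sum_{j<k/2}p_j(1-x_j)^\gamma(1+H(x_j))\ge1+\Delta_k,$$
where
$$\Delta_k=(1-\gamma)\sum_{j<k/2}p_jH(x_j)-2\gamma\sum_{j<k/2}p_jx_j-\sum_{j\ge k/2}p_j .$$

Since $\zeta k^{1-\xi}p_j=x_j^{\xi-2}/k$, multiplying by $\zeta k^{1-\xi}$ turns these three sums into Riemann sums. The first has a nonnegative continuous integrand on $(0,1/2]$. The second is at most $\int_0^1x^{\xi-1}dx=1/\xi$. The third tends to $\int_{1/2}^\infty x^{\xi-2}dx$. Hence
$$\liminf_{k\to\infty}\ \zeta k^{1-\xi}\Delta_k\ \ge\ (1-\xi^2)\int_0^{1/2}x^{\xi-2}H(x)\,dx-2\xi-\frac{2^{1-\xi}}{1-\xi}.$$
The substitution $z=x/(1-x)$ shows that $\int_0^{1/2}x^{-2}H(x)\,dx=I(\alpha)$. By monotone convergence, as $\xi\to0$ the right-hand side tends to $I(\alpha)-2$, which is positive (and possibly infinite).

We can thus fix $\xi$ and $k_0$ such that $\Delta_k\ge0$ for all $k>k_0$. Taking $c_1=\min_{k\le k_0}u_k/k^\gamma$ completes the induction. Lemma 4.2 now gives $(m+4B)^\alpha=\Omega(m^{1+\gamma})$. By Theorem 4.3, $B\ge m$ for large $n$, so the result follows. ∎

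## 5 LEARNING TO PLAY OPTIMALLY

An informed DM can simply carry out all the fruitful searches.

**Proposition 5.1:** *Suppose that $D$ has index $\alpha$. If $\alpha<1$, then $C^+(n,\delta)=\Theta((n/\delta)^{1/\alpha})$. If $\alpha\ge1$, then $C^+(n,\delta)=O(n\log n)$ for fixed $\delta$.*

**Proof:** If the lengths $X_e$ of the fruitful searches sum to more than $B$, then $\sum_e\min(X_e,B)\ge B$. By Markov's inequality, this has probability at most $\frac nB\sum_{x=0}^{B-1}F(x)$. This is $O(nB^{-\alpha})$ if $\alpha<1$, and $O(n\log(B)/B)$ otherwise. The lower bound is Example 4.1. ∎

For the uninformed DM, we arrange the searches in a binary tree, the *search tree*. Its root is $(s_0,1)$. If $(s,k)$ is fruitful and finds the action leading to $s'$, then its children are $(s,k+1)$ and $(s',1)$. The $n$ fruitless searches are the leaves, so there are $2n-1$ nodes.

A search *opens* when its parent ends; the root is open from the start. At any time, the searches that have opened form a binary tree $U$. The leaves of $U$ are the *pending* searches. The DM knows $U$, but not which pending searches are fruitful.

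For the rest of the paper, let
$$\beta=\alpha^*,\qquad\kappa=\frac2{1+\beta},\qquad\theta=1-\kappa\beta=\frac{1-\beta}{1+\beta}.$$
Since $0<\beta<1/4$, we have $1<\kappa<2$ and $3/5<\theta<1$. Walk down from the root of $U$, and at a node whose subtrees have $x$ and $b$ nodes, enter the first with probability $x^\kappa/(x^\kappa+b^\kappa)$. The *share* $r_U(v)$ is the probability of ending at the leaf $v$. The algorithm is as follows.

> USHARE($B$):
>
> Play *stay* at $s_0$; let $U$ consist of $(s_0,1)$, with credit 0
>
> **Repeat** until $B$ units of credit have been handed out:
> - Hand out credit continuously to the leaves $v$ of $U$, in the proportions $r_U(v)$
> - Whenever the credit of a leaf $(s,k)$ reaches a positive integer, go to $s$ and play $a_0$ once
> - **If** an action is discovered **then** play it, play *stay* at the new state, and add the children of $(s,k)$ to $U$, with credit 0
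>
> **Return** the policy that goes to the best state seen and stays there.

Clearly $a_0$ is played at most $B$ times, and a fruitful search ends when its credit equals its length. This last description makes sense for any binary tree $T$ with nonnegative real lengths $X_e$ at its internal nodes. We analyze the process in that generality, with no limit on the credit.

It helps to choose the clock so that credit is handed out at total rate $|U|^\kappa$. A pending search $v$ then gains credit at *speed* $|U|^\kappa r_U(v)$. Define
$$\psi(x,b)=\frac{(1+x+b)^\kappa}{x^\kappa+b^\kappa}=\Bigl(\frac{1+x+b}{x}\Bigr)^\kappa\frac1{1+(b/x)^\kappa}.$$
By telescoping, the speed of $v$ is the product of $\psi(x,b)$ over the proper ancestors of $v$, where $x$ and $b$ are the current sizes of the ancestor's two subtrees. For $x,b\ge1$,
$$1\le\psi(x,b)\le\min\Bigl\{9,\ \Bigl(\frac{1+x+b}{x}\Bigr)^\kappa\Bigr\}. \tag{5}$$

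Let $V$ be the subtree of $T$ rooted at some node. The proper ancestors of that node multiply all speeds in $V$ by a common factor, which is at least 1. This gives the *speedup property*: once its root opens, $V$ evolves just as it would if the process were run on $V$ alone, and at least as fast.

Fix a leaf $w$ of $T$, with path $e_1,\dots,e_{L+1}=w$ and side trees $V_1,\dots,V_L$. Let $b_j=|V_j|$. For $1\le h\le i\le L+1$, define
$$m_{hi}=1+\sum_{j=h}^{i-1}(b_j+1),\qquad r_{hi}=\prod_{j=h}^{i-1}\frac1{1+(b_j/m_{j+1,i})^\kappa},\qquad\rho_{hi}=m_{hi}^\kappa r_{hi}=\prod_{j=h}^{i-1}\psi(m_{j+1,i},b_j).$$
If we take the subtree rooted at $e_h$ and remove the proper descendants of $e_i$, then the result has $m_{hi}$ nodes, and in it $e_i$ has share $r_{hi}$ and speed $\rho_{hi}$. The next lemma says that few searches on any one path can have a small share. It is here that the equation $I(\beta)=2$ is used.

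**Lemma 5.2:** *For $1\le h\le k\le L+1$,*
$$\sum_{i=h}^kr_{hi}^{-\beta}\le m_{hk}\qquad\text{and}\qquad\sum_{i=h}^k\rho_{hi}^{-\beta}\le2m_{hk}^\theta .$$

**Proof:** We first show that
$$\int_0^\infty\bigl[(1+y^{-\kappa})^\beta-1\bigr]dy=1. \tag{6}$$
Since $-\kappa\beta=\kappa-2$, the part with $y<1$ is $\int_0^1z^{\kappa-2}(1+z^\kappa)^\beta dz-1$. Substituting $z=1/y$, the part with $y>1$ is $\int_0^1z^{-2}[(1+z^\kappa)^\beta-1]dz$. The two add up to $I(\beta)-1=1$.

We prove the first inequality by induction on $k-h$. If $k=h$, both sides are 1. Otherwise, let $G_i=\sum_{l=h+1}^ir_{h+1,l}^{-\beta}$. Then $G_h=0$ and, by induction, $G_i\le m_{h+1,i}$ for $h<i\le k$. The function $\varphi(x)=(1+(b_h/x)^\kappa)^\beta$ is decreasing, so
$$\sum_{i=h}^kr_{hi}^{-\beta}=1+\sum_{i=h+1}^k(G_i-G_{i-1})\,\varphi(m_{h+1,i})\le1+\int_0^{G_k}\varphi(x)\,dx .$$
By (6), $\int_0^\infty(\varphi(x)-1)dx=b_h$. So the right-hand side is at most $1+G_k+b_h\le m_{hk}$.

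For the second inequality, write $\rho_{hi}^{-\beta}=r_{hi}^{-\beta}m_{hi}^{-\kappa\beta}$. By the first inequality and the same comparison with an integral, the sum is at most $\int_0^{m_{hk}}x^{-\kappa\beta}dx=m_{hk}^\theta/\theta$. ∎

For a nonnegative random variable $Y$, let $[Y]_p=\sup_{y>0}y^p\Pr(Y>y)$. Note that $[cY]_p=c^p[Y]_p$. We use the following standard facts (for the first, compare [10]).

**Lemma 5.3:** *(a) If $0<p\le1/2$, then $[\sum_iY_i]_p\le2\sum_i[Y_i]_p$, whether or not the $Y_i$ are independent. (b) If $Y$ and $Z$ are independent, then $[\min(Y,Z)]_{2p}\le[Y]_p[Z]_p$. (c) $[Y]_p^2\le[Y]_{2p}$.*

**Proof:** If $\sum_iY_i>y$, then $\sum_i\min(Y_i,y)\ge y$. Since $E\min(Y_i,y)\le[Y_i]_p\,y^{1-p}/(1-p)$, Markov's inequality gives (a). Part (b) is immediate, and (c) holds because probabilities are at most 1. ∎

Lemma 5.2 assumes that the side trees have been completely uncovered. In an actual run they have not, and a search can be much slower than the lemma suggests. We handle this by a multiscale argument. A serious extra delay requires two independent pieces of bad luck close together, one on the path and one in a side tree. Such coincidences are rare enough to be summed over all scales.

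**Theorem 5.4:** *There is an absolute constant $K$ with the following property. Let $T$ be a binary tree with $N$ nodes and independent lengths such that $\Pr(X_e>x)\le\lambda x^{-\beta}$ for all $x>0$. Then, for every node $w$ and every $B>0$, the probability that more than $B$ units of credit are handed out before $w$ opens is at most $K\lambda NB^{-\beta}$.*

**Proof:** By rescaling the lengths, we may assume that $\lambda=1$. Let $\tau$ be the time at which $w$ opens. At most $N^\kappa\tau$ units are handed out by then. Since $\theta+\kappa\beta=1$, it suffices to prove that
$$[\tau]_\beta\le KN^\theta. \tag{7}$$
We use induction on $N$. If $N=1$, then $\tau=0$. Removing the proper descendants of $w$ does not change $\tau$, so we may assume that $w$ is a leaf, and use the notation above. At each time before $\tau$, exactly one of $e_1,\dots,e_L$ is pending.

*Scales and windows.* A *scale* is a number $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le N$. Put $\eta_\sigma=\frac14(\sigma/N)^{1/20}$, so that $\sum_\sigma\eta_\sigma<8$.

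For each scale $\sigma$, partition the indices $i\in\{1,\dots,L\}$ into *$\sigma$-windows* according to the value of $\lfloor m_{1i}/(\eta_\sigma\sigma)\rfloor$. There are at most $2N/(\eta_\sigma\sigma)$ of them. For a $\sigma$-window $W$, let $i_W$ be its first index, and let $h_W$ be the least $h\le i_W$ such that $m_{h,i_W}<2\sigma$. For $i\in W$, we have
$$\sum_{j=i_W}^{i-1}(b_j+1)<\eta_\sigma\sigma\qquad\text{and}\qquad m_{h_W,i}<3\sigma. \tag{8}$$

Run the process separately on each side tree $V_j$ with $h_W\le j<i_W$, using the given lengths and starting them all at time 0. Let $Y_W$ be the first time at which at most $\eta_\sigma\sigma$ of their nodes, in total, remain unopened. Also define
$$Z_W=\sum_{i\in W}\frac{X_{e_i}}{\rho_{h_W,i}},\qquad Z=\sum_{i=1}^L\frac{X_{e_i}}{\rho_{1i}}.$$
The variables $Y_W$ and $Z_W$ are independent, since they depend on disjoint sets of lengths.

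*Sizes in the actual run.* Consider a moment at which $e_i$ is pending. For $j\le i$, let $\hat m_j$ be the current size of the subtree rooted at $e_j$. Say that a scale $\sigma$ is *settled* if at least $Y_W$ time units have passed since $e_{i_W}$ opened, where $W$ is the $\sigma$-window containing $i$. We claim that
$$\text{if $\sigma$ is settled and }\sigma\le m_{ji}<2\sigma,\text{ then }\hat m_j\ge(1-2\eta_\sigma)m_{ji}. \tag{9}$$
The difference $m_{ji}-\hat m_j$ is the number of unopened nodes in the side trees $V_l$ with $j\le l<i$. Since $m_{ji}<2\sigma$, we have $j\ge h_W$. The side trees with $l<i_W$ had their roots opened no later than $e_{i_W}$, so by the speedup property they contain at most $\eta_\sigma\sigma$ unopened nodes. By (8), the others have fewer than $\eta_\sigma\sigma$ nodes altogether. This proves (9).

*Speeds in the actual run.* We next show that there is an absolute constant $c\in(0,1)$ for which the following holds.

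> (∗) Suppose that $e_i$ is pending, that $\sigma$ is a power of 2 (possibly greater than $N$), and that all scales less than $\sigma$ are settled. If $h\le i$ and $m_{hi}<3\sigma$, then the speed of $e_i$ is at least $c\rho_{hi}$.

Let $k$ be the least index in $[h,i]$ with $m_{ki}<\sigma$; if $\sigma=1$, let $k=i$. If $k>h$, then $m_{k-1,i}\ge\sigma$. Using (5), we bound the factor of $\rho_{hi}$ with $j=k-1$ by 9 and telescope the earlier factors, to get
$$\rho_{hi}\le9\,(m_{hi}/m_{k-1,i})^\kappa\rho_{ki}\le81\rho_{ki}.$$
The bound $\rho_{hi}\le81\rho_{ki}$ is trivial if $k=h$.

The factors due to proper ancestors of $e_k$ are at least 1, and $V_j$ has at most $b_j$ open nodes. So the actual speed of $e_i$ is at least
$$\hat m_k^\kappa\prod_{j=k}^{i-1}\frac1{1+(b_j/\hat m_{j+1})^\kappa}. \tag{10}$$
We compare this with $\rho_{ki}$. First, $\hat m_k^\kappa\ge m_{ki}^\kappa/4$; this is trivial if $k=i$, and otherwise follows from (9).

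Next, for $k\le j<i$, let $\sigma'$ be the scale with $\sigma'\le m_{j+1,i}<2\sigma'$. It is less than $\sigma$, and so is settled. We use (9), the inequality $(1-2\eta)^{-\kappa}\le1+12\eta$ for $0\le\eta\le1/4$, and the inequality $y^\kappa/(1+y^\kappa)\le\min(1,y)$. They give
$$\frac{1+(b_j/\hat m_{j+1})^\kappa}{1+(b_j/m_{j+1,i})^\kappa}\le1+12\eta_{\sigma'}\min(1,b_j/\sigma').$$
The indices $j$ that correspond to a given $\sigma'$ form an interval $[j_1,j_2]$, and
$$\sum_{j_1<j\le j_2}b_j\le m_{j_1+1,i}-m_{j_2+1,i}<\sigma'.$$
So the terms $\min(1,b_j/\sigma')$ for this scale sum to at most 2. The product of all the ratios is therefore at most $\exp(24\sum_{\sigma'}\eta_{\sigma'})\le e^{192}$. Thus (10) is at least $e^{-192}\rho_{ki}/4$, and (∗) holds with $c=e^{-192}/324$.

*Adding up the time.* When all scales are settled, (∗) applies with $h=1$ and $\sigma>N$. The search $e_i$ ends after receiving credit $X_{e_i}$, so such moments take total time at most $Z/c$.

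At any other moment there is a least unsettled scale $\sigma$, and the pending index lies in some $\sigma$-window $W$. Fix $\sigma$ and $W$. The corresponding moments take time at most $Y_W$, by the definition of being settled. They also take time at most $Z_W/c$, by (8) and (∗) with $h=h_W$. Hence
$$c\tau\le Z+\sum_\sigma Q_\sigma,\qquad\text{where}\quad Q_\sigma=\sum_{\sigma\text{-windows }W}\min(Y_W,Z_W). \tag{11}$$

By Lemmas 5.2 and 5.3(a), we have $[Z]_\beta\le4N^\theta$ and $[Z_W]_\beta\le4(3\sigma)^\theta\le12\sigma^\theta$.

The side trees that define $Y_W$ have fewer than $2\sigma$ nodes in total, and each has fewer than $N$. By the induction hypothesis, each of their nodes is unopened at time $y$ with probability at most $K(2\sigma)^\theta y^{-\beta}$. Applying Markov's inequality to the number of unopened nodes gives $[Y_W]_\beta\le4K\sigma^\theta/\eta_\sigma$.

Since $2\beta<1/2$, parts (a) and (b) of Lemma 5.3 now give
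$$[Q_\sigma]_{2\beta}\le2\cdot\frac{2N}{\eta_\sigma\sigma}\cdot\frac{48K\sigma^{2\theta}}{\eta_\sigma}=\frac{192KN\sigma^{2\theta-1}}{\eta_\sigma^2}.$$
By part (c), and because $\theta>3/5$,
$$[Q_\sigma]_\beta\le56\sqrt K\,N^\theta(\sigma/N)^{\theta-1/2-1/20}\le224\sqrt K\,N^\theta\eta_\sigma .$$
Applying part (a) to (11), we conclude that
$$[\tau]_\beta\le2c^{-\beta}\bigl(4+1792\sqrt K\bigr)N^\theta .$$
This is at most $KN^\theta$ if $K$ is a sufficiently large absolute constant, which proves (7). ∎

We can now compare USHARE with an informed DM. The comparison does not require $D$ to have an index. For example, it applies when $D(1,t)=1/(t\ln t)$ for large $t$, where learning takes exponential time.

**Theorem 5.5:** *Suppose that $D(1,t)\le\alpha^*/t$ for all sufficiently large $t$, and let $\nu>0$. There is a constant $K'$, depending only on $D$ and $\nu$, such that for all $n\ge2$ and $\delta\le1/2$, USHARE with budget $K'C^+(n,\delta)$ succeeds with probability at least $1-(1+\nu)\delta$ on every tree MDPU with $n$ states.*

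**Proof:** Let $B=C^+(n,\delta)$, which is at least 1. For large $t$, we have $1-D(1,t)\ge1-\beta/t\ge(1-1/t)^\beta$, so the positive sequence $t^\beta F(t)$ is eventually nondecreasing. Hence there is a constant $c_0$, depending only on $D$, such that $x^\beta F(x)\le c_0B^\beta F(B)$ for $0<x\le B$.

The truncated lengths $\min(X_e,B)$ thus satisfy the hypothesis of Theorem 5.4 with $\lambda=c_0B^\beta F(B)$. Let $w=(s^*,1)$, where $s^*$ is a best state. With truncated lengths, the probability that $w$ does not open within budget $K'B$ is at most
$$Kc_0(2n-1)F(B)(K')^{-\beta}\le6Kc_0(K')^{-\beta}\delta,$$
by (1). This is at most $\nu\delta$ for suitable $K'$. Again by (1), truncation changes some length with probability at most $\delta$. If $w$ opens, then USHARE succeeds. ∎

**Proof of Theorem 3.3:** If $\alpha\le\alpha^*$, then Theorem 5.5 with $\nu=1$ gives $C^+(n,\delta)\le C(n,\delta)\le K'C^+(n,\delta/2)$. Part (a) now follows from Proposition 5.1.

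For part (b), note that $C(n,\delta)\ge C(n,1/2)$. If $\alpha^*<\alpha<1$, then Theorem 4.4 and Proposition 5.1 give a ratio of $\Omega(n^{\gamma/\alpha})$. If $\alpha\ge1$, then Theorem 4.3 and Proposition 5.1 give a ratio of $\Omega(n^{1/(2\alpha)}/\log n)$. ∎

Part (a) remains true if we count all steps, and not just plays of $a_0$. Whenever USHARE calls for a play, the DM can make up to $n$ plays of that search at once, and store the outcomes until they are called for. Each trip to a state takes at most $n$ moves, so the total number of steps is at most $2B+O(n^2)$. The second term is negligible, since $1/\alpha>4$.

Above the threshold, we can still improve on URMAX by a polynomial factor.

**Corollary 5.6:** *If $D$ has index $\alpha>\alpha^*$, then $C(n,\delta)=O\bigl(n^{1+(1-\alpha^*)/\alpha}\,\delta^{-1/\alpha}\bigr)$.*

**Proof:** Let $J=\lceil(n^{1-\beta}/\delta)^{1/\alpha}\rceil$. Give each search up to $J$ plays as soon as it opens, and otherwise run USHARE. The extra plays number at most $2nJ$. The remaining lengths $\max(X_e-J,0)$ exceed $x$ with probability at most $F(x+J)=O(J^{\beta-\alpha}x^{-\beta})$. By Theorem 5.4, with $K'nJ$ units of credit the probability of failure is
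$$O\bigl(J^{\beta-\alpha}\,n\,(K'nJ)^{-\beta}\bigr)=O\bigl((K')^{-\beta}\delta\bigr).$$
This is at most $\delta$ for a suitable constant $K'$. ∎

## 6 CONCLUSION

For tree MDPUs with discovery probability $\alpha/t$, knowing the number of actions at each state saves more than a constant factor in the worst case exactly when $\alpha>\alpha^*$. At and below the threshold, we have determined the cost of learning up to a constant factor, and it is attained by a rule that looks only at the shape of what has been discovered. We have made no attempt to optimize the constants, and those given by the proof are very large.

Two questions remain. The first is the exact cost above the threshold. For fixed $\delta$, we have shown that $C(n,\delta)$ is at least of order $n^{\max\{(1+\gamma)/\alpha,\ 1+1/(2\alpha)\}}$ and at most of order $n^{1+(1-\alpha^*)/\alpha}$. These exponents meet as $\alpha$ decreases to $\alpha^*$, but we do not know the true one. The second is what happens when a state can be reached in several ways. Our lower bounds apply to every class of MDPUs that includes trees, but the analysis of USHARE relies on there being a single path to each state.

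## References

[1] S. Bouchard, A. Labourel, and A. Pelc. Impact of knowledge on the cost of treasure hunt in trees. arXiv:2503.13100.

[2] R. I. Brafman and M. Tennenholtz. R-MAX: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

[3] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[4] D. Fotakis, E. Gergatsouli, C. Pipis, M. Stouras, and C. Tzamos. Graph connectivity with noisy queries. arXiv:2208.10423.

[5] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632.

[6] J. Y. Halpern, N. Rong, and A. Saxena. MDPs with unawareness. In *Proc. UAI*, 2010. arXiv:1407.7191; full version, arXiv:1006.2204.

[7] C. Innes and A. Lascarides. Learning factored Markov decision processes with unawareness. arXiv:1902.10619.

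[8] L. Orseau, L. H. S. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. In *Proc. NeurIPS*, 2018. arXiv:1811.10928.

[9] N. Rong, J. Y. Halpern, and A. Saxena. MDPs with unawareness in robotics. In *Proc. UAI*, pages 627–636, 2016. arXiv:2005.10381.

[10] E. M. Stein, M. H. Taibleson, and G. Weiss. Weak type estimates for maximal operators on certain $H^p$ classes. *Rendiconti del Circolo Matematico di Palermo*, Suppl. 1:81–97, 1981.

[11] A. Zygmund. On certain lemmas of Marcinkiewicz and Carleson. *Journal of Approximation Theory*, 2:249–257, 1969.
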